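# Minimax Regret for Stationary & Adversarial Data

Claude

*Autonomous unpublished manuscript*

**Abstract.** How much can an online learner gain from knowing that its data is stationary? Consider full-information games with losses in $[0,1]$, randomized decisions, and expected regret to the best benchmark in hindsight. If some distribution makes every benchmark optimal, then the adversarial value at horizon $T$ is at most $2-1/T$ times the stationary one, and this constant is attained. If decisions and benchmarks coincide, then the adversarial value is at most $O(\log T)$ times the largest stationary value up to $T$, and least-squares games show that the logarithm is needed. In general the gain can be polynomial. For each $\beta\in[0,1)$, stationary regret $O(T^\beta)$ implies adversarial regret $O(T^{1/(2-\beta)})$, and a regression problem under absolute loss attains this exponent.

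## 1 Introduction

A forecaster who makes a time series look stationary hopes to learn faster as a result. Spece ([13]) gives a reason for doubt. For experts under convex metric loss, and for online linear optimization over a box, he shows that independent and identically distributed (IID) data already force a constant fraction of the adversarial regret. His Chapter 3 infers that stationarity offers a modest gain at best. His Sections 2.7, 3.4, and 4.2 ask for optimal constants, for guarantees under stationarity, and for extensions to other games.

The IID comparison does not extend to all games. Thresholds on an interval have regret $O(\sqrt T)$ on IID data and linear regret against an adversary ([4, 8]). This paper shows that the comparison with *stationary* data does extend, and constructs examples that determine how far.

Write $\mathrm{Adv}_T$ and $\mathrm{Sta}_T$ for the minimax regrets against adversarial and stationary data. Suppose losses lie in $[0,1]$ and $\mathrm{Sta}_t\le s(t)$, where $0<s(1)\le1$, $s(t)$ is non-decreasing, and $s(t)/t$ is non-increasing. A game is *proper* iff its decisions and benchmarks coincide. An *equalizer* is a distribution under which every benchmark is an optimal decision. Table 1 gives the results.

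**Table 1: Value of Stationarity**

| Games | Upper bound on $\mathrm{Adv}_T$ (Theorem 4) | Matching example |
|---|---|---|
| All | $2\min_{k\ge1}\,[\,Ts(k)/k+k-1\,]$ | Up to a universal constant, with one game for all horizons (Theorem 1) |
| With an equalizer | $(2-1/T)\,\mathrm{Sta}_T$ | Equality, with a game for each $T$ (Theorem 2) |
| Proper | $2\sum_{2^j\le T}s(2^j)$ | Up to a universal constant, with a game for each $T\ge16$ that obeys $s$ through horizon $T$ (Theorem 3) |

For example, take $s(t)=\sqrt t$. In a proper game the adversarial regret is then $O(\sqrt T)$, whereas in general it can be of order $T^{2/3}$ and no larger. For $s\equiv1$ the corresponding orders are $\log T$ and $\sqrt T$.

Section 2 defines the games, and Section 3 constructs the examples. Section 4 derives all three upper bounds from one reduction, whose cost is the subject of Section 5. Section 6 discusses earlier work.

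## 2 Problem Setup: A Sequential Game

> **Given:** $T\in\mathbb Z_+$; non-empty sets $\mathcal Z$ of outcomes, $\mathcal A$ of decisions, and $\mathcal B\subseteq\mathcal A$ of benchmarks; a bounded loss $\ell:\mathcal A\times\mathcal Z\to\mathbb R$
>
> **for** $t=1,\dots,T$ **do**
> 1. Learner selects a finitely supported distribution $a_t$ on $\mathcal A$
> 2. Nature reveals $z_t\in\mathcal Z$
> 3. Learner pays $\ell(a_t,z_t)$
>
> **Game 1:** Prediction

The loss is extended to distributions in either argument by averaging. When it is convex in the decision, as in every example below, Learner need not randomize.

Game 1 includes problems where a feature is shown before the prediction is made. An outcome is then a feature–label pair, and a decision is a map from features to predictions.

### 2.1 Player Strategies

A strategy $\sigma$ of Learner maps each history $z_{1:t-1}$ to $a_t$. It may depend on the horizon.

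As in [13], each process of Nature takes values in some countable set, so no question of measurability arises. A process $(Z_t)$ is **stationary** iff its law is invariant under shifts of time.

### 2.2 Objective

The regret is
$$
\mathrm R(\sigma,z_{1:T}):=\sum_{t=1}^T\ell(\sigma(z_{1:t-1}),z_t)-\inf_{b\in\mathcal B}\sum_{t=1}^T\ell(b,z_t).
$$
The two **values** are
$$
\mathrm{Adv}_T:=\inf_\sigma\sup_{z_{1:T}}\mathrm R(\sigma,z_{1:T}),\qquad
\mathrm{Sta}_T:=\inf_\sigma\sup_{Z\text{ stationary}}\mathbb E\,\mathrm R(\sigma,Z_{1:T}),
$$
with $\mathrm{Adv}_0:=0$. Clearly $\mathrm{Sta}_T\le\mathrm{Adv}_T$. Regret is signed, as in [13], and the examples rely on this.

The following conditions are imposed only where cited.

**(C1)** $\ell$ takes values in $[0,1]$.

**(C2)** The game is **proper**: $\mathcal B=\mathcal A$.

**(C3)** There is an **equalizer**, that is, a finitely supported distribution $\nu$ on $\mathcal Z$ with $\ell(b,\nu)=\inf_{a\in\mathcal A}\ell(a,\nu)$ for all $b\in\mathcal B$.

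**(C4)** $s:\mathbb Z_+\to(0,\infty)$ is non-decreasing, $s(t)/t$ is non-increasing, and $s(1)\le1$.

Online convex optimization is proper. Binary classification has an equalizer, namely a fixed feature with a fair label. So does linear optimization whenever $0$ is a convex combination of the loss vectors.

## 3 Lower Bounds

Strings are over $\{-1,1\}$, and $|z|$ is the length of $z$. Every string is a prefix of itself.

### 3.1 Absolute Loss

> **Given:** $1/2\ge\gamma_1\ge\gamma_2\ge\dots\ge0$
>
> Features are finite strings $x$, and labels are $y\in\{-1,1\}$. The outcome $(x,y)$ is identified with the string $z=xy$. Decisions are all maps $f$ from features to $[-4,4]$, and the loss is $|f(x)-y|$. For each infinite string $\omega$ there is a benchmark
> $$f_\omega(x):=\begin{cases}(2-\gamma_{|x|+1})\,\omega_{|x|+1}&\text{if $x$ is a prefix of $\omega$,}\\ 4&\text{otherwise.}\end{cases}$$
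>
> **Game 2:** Regression on a Tree

The loss lies in $[0,5]$. Nature profits by descending the tree, and the next lemma makes it pay for any other behavior.

**Definition 1 (Defect).** The defect $Q(z_{1:t})$ is the least number of terms that must be deleted for the remaining lengths to be strictly increasing.

**Lemma 1 (Regret and Defect).** In Game 2, $\mathrm{Adv}_T\ge\sum_{j\le T}\gamma_j$. Moreover, there is a strategy $\sigma$ such that, for all sequences,
$$
\mathrm R(\sigma,z_{1:t})\le\sum_{i=1}^t\gamma_{|z_i|}-\tfrac12Q(z_{1:t}).\tag{A3.1}
$$

*Proof.* Let Nature reveal the successive prefixes of a uniformly random $\omega$. Every prediction has expected loss at least $1$, while $f_\omega$ loses $1-\gamma_j$ in round $j$. This proves the first claim.

For the second, in round $i$ Learner finds the most recent outcome that begins with $x_iy$ for some label $y$, and predicts $y/2$. If there is none, it predicts $0$.

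Fix $\omega$, and say round $i$ is on the path iff $z_i$ is a prefix of $\omega$. Learner's loss minus that of $f_\omega$ is at most $\gamma_{|z_i|}$ plus the following amount.

| Round | Amount |
|---|---|
| Off the path | $-3/2$ |
| On the path, wrong sign | $+1/2$ |
| On the path, correct sign | $-1/2$ |
| On the path, prediction $0$ | $0$ |

Suppose round $i$ is of the second kind and takes its sign from round $r$. Then $r$ is off the path, and $x_i$ is the longest common prefix of $z_r$ and $\omega$. Thus $r$ determines $x_i$. No later round with that feature consults $r$, because $i$ is more recent. Hence there are no more rounds of the second kind than of the first. The amounts therefore sum to at most $-1/2$ times the number of rounds of the first three kinds.

Rounds of the fourth kind have strictly increasing lengths, since an earlier outcome on the path of length at least $|z_i|$ would begin with $x_iy_i$. So at least $Q$ rounds are of the first three kinds. Take the supremum over $\omega$. □

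Stationarity forces a defect, in the following weighted sense.

**Lemma 2 (Defect of a Stationary Process).** Suppose $Z$ is stationary, $t\ge3$, and $w:\mathbb Z_+\to[0,\infty)$ has finite sum $\Lambda$. Then
$$
t\,\mathbb E\,w(|Z_1|)\le5\left(\max w+\frac{10\Lambda}{t}\right)\mathbb E\,Q(Z_{1:t}).
$$

*Proof.* Put $n:=\lfloor t/3\rfloor$, so that $t\le5n$. Put $d_i:=|Z_i|$ and $\Phi(d):=\sum_{j\le d}w(j)$. Delete $Q$ rounds so that the remaining lengths increase strictly. Let $M$ be the sum of $w(d_r)$ over the remaining rounds $r\in(n,2n]$. Note $M\le\Lambda$.

Let $i\le n$. If both $i$ and $i+2n$ remain, then $M\le\Phi(d_{i+2n})-\Phi(d_i)$. Otherwise this inequality holds after adding $2\Lambda$ to its right side. At most $Q$ indices $i$ are of the latter type. Averaging over $i$ and restoring the deleted rounds,
$$
\sum_{r=n+1}^{2n}w(d_r)\le\frac1n\sum_{i=1}^n\big[\Phi(d_{i+2n})-\Phi(d_i)\big]+\left(\max w+\frac{2\Lambda}{n}\right)Q.
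$$
Each bracket has expectation $0$ by stationarity. Now use $t\le5n$. □

For integers $T\ge0$, define
$$
U(T):=\min_{k\in\mathbb Z_+}\left[\frac{Ts(k)}k+k-1\right].
$$
If $s(t)=t^\beta$ with $0\le\beta<1$, then $U(T)=\Theta(T^{1/(2-\beta)})$.

**Theorem 1 (Value Lower Bound).** Suppose Condition (C4). Then there is an instance of Game 2 which, after its loss is divided by $5$, obeys Condition (C1) and has, for all $t,T\in\mathbb Z_+$,
$$
\mathrm{Sta}_t\le s(t),\qquad \mathrm{Adv}_T\ge U(T)/1050.
$$

*Proof.* As a minimum of increasing affine functions, $U$ is concave and non-decreasing. Also $U(0)=0$ and $U(1)\le s(1)\le 1$. So, with $\varepsilon:=1/210$, the numbers
$$
\gamma_j:=\varepsilon\,[U(j)-U(j-1)]
$$
are valid parameters for Game 2. Before the loss is rescaled, Lemma 1 gives $\mathrm{Adv}_T\ge\varepsilon U(T)$. It suffices to show $\mathrm{Sta}_t\le2\varepsilon s(t)$.

For $t\le2$ this follows from Approximation A3.1 and $\gamma_1\le\varepsilon s(1)$. Let $t\ge3$. Put $w(j):=\gamma_j$ if $\gamma_j>2\varepsilon s(t)/t$, and $w(j):=0$ otherwise. If $w(n)>0$, then monotonicity of $\gamma$ and the definition of $U$ give
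$$
2n\,s(t)/t\le U(n)\le n\,s(t)/t+t.
$$
Hence $n\,s(t)/t\le t$, and so $U(n)\le2t$. It follows that $\Lambda\le2\varepsilon t$. Since $\max w\le\varepsilon$, Lemma 2 yields
$$
t\,\mathbb E\,w(|Z_1|)\le105\,\varepsilon\,\mathbb E\,Q=\tfrac12\mathbb E\,Q.
$$
Finally, $\gamma_j\le w(j)+2\varepsilon s(t)/t$ for every $j$. Take expectations in Approximation A3.1. □

### 3.2 Equalizers

**Theorem 2 (Optimal Constant).** For all $k,T\in\mathbb Z_+$, some game obeying Conditions (C1) and (C3) has $\mathrm{Adv}_T>0$ and
$$
\mathrm{Adv}_T\ge\frac{T+k-1}{k}\,\mathrm{Sta}_k.
$$

*Proof.* In Game 2, set every $\gamma_j$ to $\gamma:=1/(2k^2)$ and allow only outcomes of length at most $T$. Add a null feature, at which every benchmark predicts $0$. The null feature with a fair label is an equalizer. As before, $\mathrm{Adv}_T\ge\gamma T$.

Learner predicts $0$ in null rounds and applies the strategy of Lemma 1 to the others. Call a window of $k$ consecutive rounds defective iff the lengths of its non-null outcomes fail to increase strictly. Given a stationary process, let $p$ be the probability that a round is non-null and $q$ the probability that a window is defective. By Approximation A3.1, the expected regret over $k$ rounds is at most $\gamma kp-q/2$.

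Rounds $1,\dots,T+k-1$ contain $T$ windows. If none is defective, then at most $T$ of these rounds are non-null. Indeed, if two successive non-null rounds are at least $k$ apart, then at least $k-1$ rounds are null. Otherwise successive non-null rounds always share a window, so their lengths increase strictly within $\{1,\dots,T\}$.

A union bound now gives $(T+k-1)p\le T+(k-1)Tq$. Therefore
$$
\gamma kp-\frac q2\le\frac{\gamma kT}{T+k-1}+q\left(\gamma k^2-\frac12\right)=\frac{\gamma kT}{T+k-1}.
$$
Divide the loss by $5$. □

### 3.3 Proper Games at One Scale

In Game 2, Learner exploits decisions that are not benchmarks. A proper example is harder to build, because every decision added for Learner's use also strengthens its rival.

> **Given:** $D\in\mathbb Z_+$
>
> Outcomes, called **nodes**, are the non-empty strings of length at most $D$. For a possibly empty string $u$ of length at most $D$, the **branch** $P_u$ is the set of non-empty prefixes of $u$. The set $\mathcal A=\mathcal B$ is the convex hull of the indicators of branches. With $\|a\|:=\sum_va(v)\in[0,D]$, the loss is
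> $$\ell_D(a,z):=(1-a(z))^2+\frac1{16}\left(1+\frac{\|a\|}{D}\right)^2.$$
>
> **Game 3:** Least Squares with Rent

The loss lies in $[0,5/4]$. Its second term charges rent on every node that a decision covers. If $a'\le a$ pointwise, then
$$
\ell_D(a',z)-\ell_D(a,z)\le2\,[a(z)-a'(z)]-\frac{\|a\|-\|a'\|}{8D}.\tag{A3.2}
$$

Learner will pay a constant for each node of the benchmark that it did not see at the start. Under stationarity, such nodes tend to go unseen at many other times too, and at those times Learner can save their rent. The next three lemmas prepare this argument. Branches are identified with their indicators.

**Lemma 3 (Sparse Benchmarks).** Suppose $z_{1:2t}$ are nodes and $k\in\mathbb Z_+$. Then there is a set $H$ of at most $32D$ nodes with the following property. For every window of $t$ consecutive terms, some average of $k$ branches contained in $H$ has cumulative loss within $65t/k^2$ of the minimum on that window.

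*Proof.* Let $n_v$ count the occurrences of $v$ in $z_{1:2t}$, and put $\theta:=t/(16D)$. Among sets of nodes closed under taking non-empty prefixes, let $H$ maximize $\sum_{v\in H}(n_v-\theta)$.

Comparison with the empty set gives $\theta|H|\le2t$, that is, $|H|\le32D$. Comparison with $H\cup P_u$ gives $\sum_{v\in P_u\setminus H}(n_v-\theta)\le0$ for every $u$. Hence
$$
\sum_{v\notin H}a(v)(n_v-\theta)\le0\qquad\text{for all }a\in\mathcal A.
$$
Each $P_u\cap H$ is a branch, so $a1_H\in\mathcal A$. By Approximation A3.2, replacing $a$ with $a1_H$ raises the loss on a window by at most twice the displayed sum. Thus each window has a minimizer $a=\sum_up_u1_{P_u}$ supported on $H$.

Round it by systematic sampling ([9]). Partition $[0,1)$ into intervals of lengths $p_u$, in lexicographic order of $u$. The strings having prefix $v$ then occupy a single interval, of length $a(v)$. Draw $\xi$ uniformly from $[0,1)$, and let $\hat a$ be the average of the branches located at $(i+\xi)/k$ for $i=0,\dots,k-1$.

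These branches lie in $H$. Also $\mathbb E\,\hat a=a$ and $|\hat a(v)-a(v)|\le1/k$ for all $v$, so $\big|\|\hat a\|-\|a\|\big|\le32D/k$. Because the loss is quadratic,
$$
\mathbb E\,\ell_D(\hat a,z)-\ell_D(a,z)=\operatorname{Var}\hat a(z)+\frac{\operatorname{Var}\|\hat a\|}{16D^2}\le\frac{65}{k^2}.
$$
Sum over the window and choose a value of $\xi$ that does no worse than the mean. □

**Definition 2 (Unseen Nodes).** Fix $m\in\mathbb Z_+$. For $r>m$, let $I_r(v):=1$ if $v$ is a prefix of none of $z_{r-m},\dots,z_{r-1}$, and $I_r(v):=0$ otherwise.

For a tuple $\mathbf u=(u_1,\dots,u_k)$ of strings of length at most $D$, let $a_{\mathbf u}$ be the average of its branches and $P_{\mathbf u}$ their union.

**Lemma 4 (Pruning).** Suppose $m<t$ and $h\in\mathbb Z_+$. Then, for each $\mathbf u$, there are decisions $e_r^{\mathbf u}$, depending only on $\mathbf u$ and $z_{1:r-1}$, such that
$$
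\sum_{r=m+1}^t\big[\ell_D(e^{\mathbf u}_r,z_r)-\ell_D(a_{\mathbf u},z_r)\big]\le\frac{2tD}{mh}+\frac{th}{8D}-\frac1{8kD}\sum_{v\in P_{\mathbf u}}\sum_{r=m+1}^tI_r(v).
$$

*Proof.* Let $d_i(r)$ be the greatest length of an outcome among $z_{r-m:r-1}$ that lies in $P_{u_i}$, or $0$ if there is none. Remove from $P_{u_i}$ the nodes longer than $d_i(r)+h$. Let $e_r^{\mathbf u}$ be the average of the $k$ pruned branches.

A node $v\in P_{u_i}$ with $I_r(v)=1$ is longer than $d_i(r)$, so at most $h$ such nodes survive the pruning. Hence
$$
\|a_{\mathbf u}\|-\|e_r^{\mathbf u}\|\ge\frac1k\sum_{v\in P_{\mathbf u}}I_r(v)-h.
$$

Say branch $i$ misses in round $r$ iff $z_r$ is one of its removed nodes. A missed node is longer than $h$. If two misses of a branch are at most $m$ rounds apart, the later node is longer than the earlier by more than $h$. So a branch misses at most $D/h$ times in any $m$ consecutive rounds, and at most $tD/(mh)$ times in rounds $m+1,\dots,t$.

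Each miss contributes $1/k$ to $a_{\mathbf u}(z_r)-e_r^{\mathbf u}(z_r)$. Summing Approximation A3.2 over $r$ gives the claim. □

**Lemma 5 (Aggregation).** Suppose $m<t$ and $k,D\le t$. Then there is a strategy whose loss in rounds $m+1,\dots,t$ exceeds that of $(e_r^{\mathbf u})$, for every $\mathbf u$ and every sequence, by at most
$$
\tfrac52\,k\ln(4t^3)+2\sum_{v\in P_{\mathbf u}}I_{m+1}(v).
$$

*Proof.* After round $m$, define a prior $\pi$ by generating $u_1,\dots,u_k$ in turn. To generate $u_i$, first draw a string uniformly from the set of prefixes of $z_1,\dots,z_m,u_1,\dots,u_{i-1}$, including the empty one. There are at most $2t^2$ choices. Then draw a feasible final length uniformly, from at most $2t$ choices, and extend the string by fair signs.

A given tuple can be generated by always starting from the longest available prefix. This uses one sign for each $v\in P_{\mathbf u}$ with $I_{m+1}(v)=1$. Therefore
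$$
\ln\frac1{\pi(\mathbf u)}\le k\ln(4t^3)+\ln2\sum_{v\in P_{\mathbf u}}I_{m+1}(v).
$$

The loss is the squared Euclidean norm of an affine function of $a$, and $x\mapsto e^{-\eta\|x\|_2^2}$ is concave where $\|x\|_2^2\le1/(2\eta)$. So $e^{-\eta\ell_D(\cdot,z)}$ is concave for $\eta:=2/5$.

Use exponential weights ([5]). That is, play the mean of the $e_r^{\mathbf u}$ with weights proportional to $\pi(\mathbf u)e^{-\eta L_{r-1}(\mathbf u)}$, where $L_r(\mathbf u)$ is the loss of $e^{\mathbf u}$ in rounds $m+1,\dots,r$. By Jensen's inequality and telescoping, Learner's loss $L$ in rounds $m+1,\dots,t$ satisfies
$$
e^{-\eta L}\ge\sum_{\mathbf u}\pi(\mathbf u)e^{-\eta L_t(\mathbf u)}.
$$
Thus $L\le L_t(\mathbf u)+\frac52\ln(1/\pi(\mathbf u))$, and $\frac52\ln2\le2$. □

**Proposition 1 (One Scale).** There is a universal constant $C$ such that the following hold in Game 3.

1. For every $T\ge D$, some process forces expected regret at least $D/16$ on every strategy.
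2. For $D\le t\le D^{4/3}$, $\ \mathrm{Sta}_t\le CD\,(D/t)^{1/3}$.

*Proof.* For the first claim, Nature reveals the $D$ non-empty prefixes of a uniformly random string of length $D$, in order. The values of a decision at two sibling nodes sum to at most $1$. So Learner's expected loss in each of these rounds is at least $1/4+1/16$, while the branch of the string loses $4/16$.

Afterwards, Nature samples independently from the empirical distribution $\nu$ of the first $D$ outcomes. Compare Learner with a minimizer of $\ell_D(\cdot,\nu)$. This benchmark does at least as well as the branch over the first $D$ rounds. In expectation, it does at least as well as Learner in each later round.

For the second claim, assume $t\ge64$, since smaller $t$ are absorbed into $C$. Set
$$
m:=\lceil t^{2/3}\rceil,\qquad h:=\lceil Dt^{-1/3}\rceil,\qquad k:=\lceil(t/D)^{2/3}\rceil,
$$
so that $m\le t/2$. Let $\sigma$ play a fixed decision for $m$ rounds and then follow Lemma 5.

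Fix $z_{1:2t}$ and take $H$ from Lemma 3. For each $j\in\{0,\dots,t-m-1\}$, run $\sigma$ afresh on $z_{j+1:j+t}$. By Lemmas 3–5, there is a set $P_j\subseteq H$ with
$$
\mathrm R(\sigma,z_{j+1:j+t})\le E+\sum_{v\in P_j}\left[2I_{j+m+1}(v)-\frac1{8kD}\sum_{r=j+m+1}^{j+t}I_r(v)\right],\tag{A3.3}
$$
in which
$$
E:=\frac{5m}4+\frac52k\ln(4t^3)+\frac{2tD}{mh}+\frac{th}{8D}+\frac{65t}{k^2}.
$$

The bracket in Approximation A3.3 is at most $2$. It is positive only if
$$
I_{j+m+1}(v)=1\qquad\text{and}\qquad\sum_{r=j+m+1}^{t}I_r(v)<16kD.
$$
For fixed $v$, this requires $j+m+1$ to be one of the last $16kD$ times $r\le t$ at which $I_r(v)=1$. Since $|H|\le32D$,
$$
\frac1{t-m}\sum_{j=0}^{t-m-1}\mathrm R(\sigma,z_{j+1:j+t})\le E+\frac{2\cdot32D\cdot16kD}{t-m}\le E+\frac{2048\,kD^2}{t}.
$$
Under a stationary process, all terms on the left have the same expectation. Hence the right side bounds $\mathrm{Sta}_t$.

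The terms $t/k^2$ and $kD^2/t$ are $O(D(D/t)^{1/3})$. Because $D\ge t^{3/4}$, one has $k\le2t^{1/6}$ and $h\le2Dt^{-1/3}$, so the other terms are $O(t^{2/3})$. Finally, $t^{2/3}\le D(D/t)^{1/3}$ when $t\le D^{4/3}$. □

**Remark:** At $t=\lfloor D^{4/3}\rfloor$, the stationary value is $O(t^{2/3})$ and the adversarial value is $\Omega(t^{3/4})$. So even in proper games, the two values at a single horizon can differ polynomially. This is why Table 1 involves the shorter horizons.

### 3.4 Proper Games at Many Scales

**Definition 3 (Sum of Games).** In a sum of proper games, decisions and outcomes are tuples with one coordinate per game, and the losses are added.

A sum is proper, and its regret is the sum of the coordinate regrets. Each coordinate of a stationary process is stationary. Hence $\mathrm{Sta}_t$ is sub-additive over finite sums.

**Theorem 3 (Value Lower Bound for Proper Games).** There is a universal $c>0$ for which the following holds. Suppose Condition (C4) and $T\ge16$. Then some proper game, with finitely many outcomes and losses in $[0,s(1)]$, has
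$$
\mathrm{Sta}_t\le s(t)\ \text{ for all }t\le T,\qquad\mathrm{Adv}_T\ge c\sum_{2^j\le T}s(2^j).
$$

*Proof.* Let $\Sigma$ denote the displayed sum. Call the powers of two in $[T^{3/4},T]$ candidates. There are at least $\lfloor\frac14\log_2T\rfloor$ of them, which is at least one eighth of the number of terms in $\Sigma$. As $s$ is non-decreasing, the candidates contribute at least $\Sigma/8$.

Put $\lambda_D:=s(D)/D$. Select the largest candidate. Having selected $D'$, select the largest candidate $D<D'$ with $\lambda_D\ge2\lambda_{D'}$, and continue while possible. Let $\mathcal D$ be the selected set.

If $D$ is unselected and $D'$ is the next larger selected candidate, then $s(D)<2s(D')D/D'$. The unselected candidates assigned to $D'$ thus contribute at most $2s(D')$. Moreover, the selected weights at least halve from each scale to the next larger one. Consequently,
$$
\sum_{D\in\mathcal D}s(D)\ge\frac\Sigma{24},\qquad\sum_{D\in\mathcal D,\ D\ge t}\lambda_D\le\frac{2s(t)}t\quad\text{for all }t.\tag{A3.4}
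$$

Take the sum over $D\in\mathcal D$ of Game 3 with loss $\lambda_D\ell_D$. Its loss is at most $\frac52s(1)$.

Let Nature run the processes of Proposition 1 independently in the coordinates. Conditioning on the other coordinates turns any strategy into a strategy for coordinate $D$. Therefore
$$
\mathrm{Adv}_T\ge\sum_{D\in\mathcal D}\lambda_D\frac D{16}\ge\frac{\Sigma}{384}.
$$

Now let $t\le T$. Every $D\in\mathcal D$ has $t\le D^{4/3}$. By sub-additivity, Proposition 1, and Approximation A3.4,
$$
\mathrm{Sta}_t\le\frac{5t}4\sum_{D\in\mathcal D,\ D\ge t}\lambda_D+C\sum_{D\in\mathcal D,\ D<t}s(D)\left(\frac Dt\right)^{1/3}\le\left(\frac52+5C\right)s(t).
$$
Divide the loss by $\frac52+5C$. □

The game in Theorem 3 depends on $T$. The logarithmic gap also occurs within a single game.

**Corollary 1 (A Single Game).** There are a constant $c'>0$ and a game obeying Conditions (C1) and (C2) such that, for infinitely many $T$,
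$$
\mathrm{Adv}_T>c'\log T\cdot\max_{t\le T}\mathrm{Sta}_t.
$$

*Proof.* Let $T_0:=1$, and construct games $G_i$ and horizons $T_i$ inductively. Put $\varepsilon_i:=2^{-i}/T_{i-1}$.

The sum of $G_1,\dots,G_{i-1}$ has finitely many outcomes. Hedge ([5]) on a $1/t$-net of its loss vectors therefore has regret $O(\sqrt{t\log (2t)})$. Choose $T_i>\max\{T_{i-1},16\}$ so large that this regret is at most $T_i^{2/3}$ for all $t\le T_i$, and that $\varepsilon_iT_i^{3/4}\ge T_i^{2/3}$. Obtain $G_i$ from Theorem 3 with horizon $T_i$ and $s(t):=\min\{\varepsilon_it,T_i^{2/3}\}$.

The sum of all the $G_i$ has loss at most $\sum_i\varepsilon_i\le1$. For $t\le T_i$, the games after $G_i$ contribute at most $T_i\sum_{j>i}\varepsilon_j\le1$ to the regret. Hence $\mathrm{Sta}_t\le3T_i^{2/3}$.

Nature can hold all coordinates but the $i$th constant, which makes their regrets non-negative. So $\mathrm{Adv}_{T_i}\ge c\,T_i^{2/3}\lfloor\frac14\log_2T_i\rfloor$. □

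## 4 Upper Bounds

Any finite sequence can be placed inside a stationary process by repeating it with a random offset. If enough padding separates the repetitions, a strategy run on that process cannot read the sequence's future from an earlier copy.

**Lemma 6 (Padding).** Suppose $\sigma$ has expected regret at most $\rho$ over $k$ rounds on every stationary process, and $\nu$ is a finitely supported distribution on $\mathcal Z$. Then there is a strategy $\tau$ such that, for all $m\in\mathbb Z_+$, $z_{1:m}$, and $b\in\mathcal B$,
$$
\sum_{t=1}^m\big[\ell(\tau(z_{1:t-1}),z_t)-\ell(b,z_t)\big]\le\frac{m+k-1}k\,\rho+(k-1)\,\Delta_\nu(b),
$$
in which $\Delta_\nu(b):=\ell(b,\nu)-\inf_{a\in\mathcal A}\ell(a,\nu)$.

*Proof.* Define $\tau(z_{1:t-1})$ as the law of the following decision. Draw $\xi_1,\dots,\xi_{k-1}$ independently from $\nu$, draw $j$ uniformly from $\{0,\dots,k-1\}$, and apply $\sigma$ to the last $j$ terms of
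$$
(\xi_1,\dots,\xi_{k-1},z_1,\dots,z_{t-1}).
$$

Fix $z_{1:m}$ and $b$, and put $p:=m+k-1$. Let $W_{np+t}:=z_t$ for all $n\in\mathbb Z$ and $1\le t\le m$. Fill every other position with an independent draw from $\nu$.

The law of $W$ is invariant under a shift by $p$. Shifting $W$ by an independent uniform element of $\{0,\dots,p-1\}$ therefore gives a stationary process. The guarantee of $\sigma$ on that process, against $b$, reads
$$
\rho\ge\frac1p\sum_{t=1}^p\sum_{j=0}^{k-1}\mathbb E\big[\ell(\sigma(W_{t-j:t-1}),W_t)-\ell(b,W_t)\big].
$$

For $t\le m$, the histories reach back at most to position $2-k$, and positions $2-k,\dots,0$ are padding. So the inner sum equals $k\,[\ell(\tau(z_{1:t-1}),z_t)-\ell(b,z_t)]$.

For each of the other $k-1$ values of $t$, the outcome $W_t$ has law $\nu$ and is independent of the past. So the inner sum is at least $-k\Delta_\nu(b)$. Multiply by $p/k$ and rearrange. □

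**Theorem 4 (Value Upper Bounds).** Let $k,T\in\mathbb Z_+$.

1. Suppose Condition (C1). Then
$$\mathrm{Adv}_T\le\frac{T+k-1}k\,\mathrm{Sta}_k+k-1.$$
If also Condition (C4) holds and $\mathrm{Sta}_t\le s(t)$ for all $t$, then $\mathrm{Adv}_T\le2U(T)$.

2. Suppose Condition (C3). Then
$$\mathrm{Adv}_T\le\frac{T+k-1}k\,\mathrm{Sta}_k.$$
In particular, $\mathrm{Adv}_T\le(2-1/T)\,\mathrm{Sta}_T$.

3. Suppose Condition (C2). Then, for $k\le T$,
$$\mathrm{Adv}_T\le\mathrm{Adv}_{k-1}+\frac Tk\,\mathrm{Sta}_k.$$
Consequently, $\mathrm{Adv}_T\le2\sum_{2^j\le T}\mathrm{Sta}_{2^j}$.

*Proof.* Lemma 6 applies with any $\rho>\mathrm{Sta}_k$. In each case, $\rho$ is finally decreased to $\mathrm{Sta}_k$.

For the first claim, take $m=T$ and any $\nu$, so that $\Delta_\nu\le1$. The bound $2U(T)$ follows from $s(k)/k\le1$ by minimizing over $k$.

For the second, take $m=T$ and let $\nu$ be the equalizer, so that $\Delta_\nu=0$ on $\mathcal B$.

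For the third, put $n:=k-1$ and $L_t(b):=\sum_{i\le t}\ell(b,z_i)$. Given $\delta>0$, play the first $n$ rounds so as to lose at most
$$
\inf_{\mathcal B}L_n+\mathrm{Adv}_n+\delta.
$$
Let $\nu$ be the empirical distribution of those rounds, or any point mass if $n=0$. Properness gives $n\Delta_\nu(b)=L_n(b)-\inf_{\mathcal B}L_n$.

Use Lemma 6 for the remaining $m=T-n$ rounds, noting that $m+k-1=T$. For every $b$, the loss in those rounds is at most
$$
[L_T(b)-L_n(b)]+\frac{T\rho}k+\Big[L_n(b)-\inf_{\mathcal B}L_n\Big].
$$
The total loss is thus at most $L_T(b)+\mathrm{Adv}_n+\delta+T\rho/k$. Letting $\delta$ decrease to $0$ proves the recurrence.

In a proper game, regret on a constant sequence is non-negative, so $\mathrm{Sta}_k\ge0$. Apply the recurrence with $k$ the largest power of two not exceeding $T$, and iterate. □

**Remark:** Theorem 4 remains true if $\mathrm{Sta}$ is defined using only functions of stationary, irreducible, aperiodic, finite-state Markov chains. In Lemma 6, insert one extra padding round after each period, independently with probability $\delta\in(0,1)$. The phase is then an irreducible chain with cycles of lengths $p$ and $p+1$, and the phase and outcome together form a chain of the required kind. As $\delta\to0$, the stationary law of $k$ consecutive outcomes converges to the one used above. So assuming geometric mixing, without a bound on its rate, leaves Table 1 unchanged.

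## 5 Computation

Against a sequence fixed in advance, Lemma 6 needs only one running copy of $\sigma$. Draw $J$ uniformly from $\{0,\dots,k-1\}$, feed $\sigma$ that many samples from $\nu$, continue with the real data, and restart $\sigma$ after every $k$ inputs. In each round the decision has law $\tau(z_{1:t-1})$.

In a proper game, do this on each epoch $[2^j,2^{j+1})$ with $k=2^j$, resampling the padding from past data. The resulting strategy need not know $T$, and it processes fewer than $2T$ artificial outcomes.

## 6 Conclusion

Theorems 1 and 3 match the first and third bounds of Theorem 4 up to universal constants, and Theorem 2 matches the second exactly. Spece's constant-factor comparison therefore has a counterpart for stationary data in every game with an equalizer. In proper games it survives for rates $T^\beta$ with $\beta>0$, but can lose a logarithm for slower ones. For unrestricted prediction it can fail polynomially, even under absolute loss.

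### 6.1 Other Relevant Literature

Besides [13], the closest work is [1]. It expresses the adversarial value as a supremum over joint laws and compares the IID, product, and unrestricted cases. [11] develops minimax theory for adversaries whose conditional distributions are constrained. [6] proves that learnability under arbitrary processes, with no stationarity imposed, is equivalent to online learnability for classification and regression. Work on prediction of stationary processes, such as [3, 7], mostly concerns asymptotic consistency. I know of no earlier finite-horizon comparison of the stationary and adversarial values for general games.

Several ingredients are classical. Making a block process stationary by a random offset is standard in ergodic theory ([12]). Passing between stationary sources and individual sequences is a theme of universal prediction ([10]). The tree adversary is due to [8], and the rounding and aggregation steps come from [9] and [5]. That dependent data permit negative expected regret is noted in [1, 2].

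### 6.2 Future Work

The optimal constants in the general and proper cases remain open. It is also unclear how much of each gap persists if regret is replaced by its positive part. The upper bounds remain valid under that change, but the examples offset positive regret on some windows with negative regret on others.

### 6.3 Lessons Learned

When Learner must choose from the class it is compared with, stationarity alone cannot improve a polynomial rate of minimax regret. A polynomial improvement requires predictions outside that class, together with the absence of an equalizer.
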